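\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}

\title{\bf A Short Proof of the Validity of Subsampling for Test Statistics in Nonparametric Cointegrating Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Specification tests for cointegrating regressions have intractable null distributions when the regressor is endogenous and driven by long memory or semi-long memory shocks. Mosaferi, Kaiser and Nordman showed that subsampling estimates these distributions consistently. We give a simpler proof. The estimation error is measured in $L^1$ of the limit law. This norm controls the uniform error, and in it the cost of replacing errors by residuals is bounded by a triangle inequality. No subsequence arguments or auxiliary resampling variables are needed. The only estimate required on the regressors, which the original proof imports, is proved here for both kinds of memory at once. The same two lemmas give the companion theorem for the self-normalized U statistic, without the joint convergence of numerator and denominator used in its original proof.
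\end{abstract}

\section{Introduction}

This article concerns tests of a parametric hypothesis $f(x)=g(x,\theta)$ in the regression model
\begin{equation}\label{reg}
y_k=f(x_k)+u_k,\qquad k=1,\dots,N.
\end{equation}
The regressor $x_k$ is a partial sum of long memory (LM) or semi-long memory (SLM) shocks, which may be correlated with the errors $u_k$.

Two statistics are considered. The first goes back to H\"ardle and Mammen (1993). Its modified (MHM) form was studied by Wang and Phillips (2016) under LM and by Mosaferi and Kaiser (2022) under SLM, and its null limit is a multiple of a local time. The second is the self-normalized U (SNU) statistic of Wang and Phillips (2012). Mosaferi, Kaiser and Nordman (2023), henceforth MKN, calibrated both by the subsampling method of Politis and Romano (1994), restarting the regressor at zero in each block. Their main result, Theorem~4.1, is uniform consistency of the subsampling distribution for the MHM statistic. Their Theorem~4.2 is its SNU counterpart.

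The proof in MKN is the only one we know. It first shows pointwise consistency of an estimator built from the true errors, and makes this uniform by a diagonal subsequence argument. It then draws a random block, expands the quadratic statistic, and passes to residuals by a second subsequence argument and a conditional use of Slutsky's theorem. The remainder is controlled by a moment bound imported from Lemma~8.2 of Wang and Phillips (2016), a paper on untempered shocks.

Our purpose is to shorten this argument and make it self-contained. Let $F_0$ be the limit distribution function. In $L^1(dF_0)$, moving one of $M$ observations from $y$ to $y'$ moves their empirical distribution function by exactly $|F_0(y)-F_0(y')|/M$. The same norm controls the uniform distance to $F_0$. These two facts replace both subsequence arguments, the random block and the Slutsky step (Lemma~\ref{lem:red}). The square root of the MHM statistic is a seminorm of the residual vector, so nothing has to be expanded. We prove the moment bound directly, for LM and for SLM with any $d>0$ (Lemma~\ref{lem:mom}). The main theorem then follows from one displayed inequality.

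Section~\ref{models} gives the models and Section~\ref{tests} recalls the statistics. Section~\ref{method} states the theorems and compares their hypotheses with those of MKN. Section~\ref{concl} concludes, and Appendix~\ref{app} contains the proofs. Limits are taken as $N\to\infty$, and inequalities are asserted for large $N$. The letters $c,C$ denote positive constants that do not depend on $N$, and $s\wedge t=\min(s,t)$.

\section{Regressor Models and Assumptions}\label{models}

Let $\eta_k=(\xi_k,\epsilon_k)'$, $k\in\mathbb Z$, be i.i.d.\ centered vectors with finite variance and possibly dependent coordinates. We suppose that $\E\xi_0^2=1$ and that the characteristic function $\varphi$ of $\xi_0$ is integrable.

\begin{assumption}\label{as:x}
The regressors are $x_0=0$ and $x_k=\sum_{j=1}^kX(j)$, where
\[
X(j)=\sum_{l\ge0}e^{-\lambda l}\phi_l\,\xi_{j-l},\qquad \phi_0\ne0,\qquad \phi_l\sim l^{d-1}\rho(l),
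\]
and $\rho>0$ is slowly varying. Under LM, $\lambda=0$ and $0<d<1/2$. Under SLM, $0<\lambda=\lambda_N\to0$ and $d>0$.
\end{assumption}

\begin{assumption}\label{as:u}
The errors are $u_k=\sum_{j\ge0}\psi_j\eta_{k-j}$, for row vectors $\psi_j$ with $\sum_j\|\psi_j\|<\infty$, and $\E u_0^2>0$.
\end{assumption}

These assumptions cover the models of MKN, whose higher moment conditions and functional limit theorems we do not use. Put $d_n=(\E x_n^2)^{1/2}$. Under LM one has the standard variance formula
\begin{equation}\label{var}
d_n^2\sim c_d\,n^{2d+1}\rho(n)^2\qquad(n\to\infty),
\end{equation}
where $c_d>0$ depends only on $d$; see Wang and Phillips (2016).

\section{Background on the Two Statistics}\label{tests}

Let $K$ be the standard Gaussian density, let $h_n$ be the bandwidth at sample size $n$, and put $\tau_n=nh_n/d_n$. The parametric residuals are $\hat u_k=y_k-g(x_k,\hat\theta_N)$.

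\subsection{The MHM statistic}

For an integrable weight $\pi\ge0$ with positive integral, set
\[
T_N=\int_\R\Big\{\sum_{k=1}^NK\Big(\frac{x_k-x}{h_N}\Big)\hat u_k\Big\}^2\pi(x)\,dx .
\]
The null limit law is
\begin{equation}\label{limT}
\tau_N^{-1}T_N\xrightarrow{D}\E(u_0^2)\Big(\int K^2\Big)\Big(\int\pi\Big)L(1).
\end{equation}
Here $L$ is the local time at zero of fractional Brownian motion, with index $d+1/2$ under LM and $1/2$ under SLM. Sufficient conditions are given in Theorem~3.1 of Wang and Phillips (2016) and Theorem~5.1 of Mosaferi and Kaiser (2022). As in MKN, \eqref{limT} is a hypothesis of the subsampling theorem. MKN take for granted that the limit has a continuous distribution; Remark~\ref{rem:cont} verifies this.

\subsection{The SNU statistic}

With $K_{jk}=K((x_j-x_k)/h_N)$, set
\[
Z_N=\frac{S_N}{\sqrt2\,V_N},\qquad S_N=\sum_{j\ne k}\hat u_j\hat u_kK_{jk},\qquad V_N^2=\sum_{j\ne k}\hat u_j^2\hat u_k^2K_{jk}^2,
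\]
where $0/0=0$. Following MKN, we assume that under the null hypothesis
\begin{equation}\label{limZ}
Z_N\xrightarrow{D}Z_0,\qquad\text{where $Z_0$ has a continuous distribution.}
\end{equation}

\section{Subsampling Results}\label{method}

Subsampling for stationary LM series has been studied by Hall, Jing and Lahiri (1998), Bai and Taqqu (2017), and Betken and Wendler (2018), among others. The blocks of MKN bring model \eqref{reg} within reach of such methods, because they depend on the regressor only through its stationary increments.

\subsection{Subsamples and conditions}

Let $\hat f$ be any full-data estimator of $f$, and put $\tilde u_k=y_k-\hat f(x_k)$. For a block length $b$ and a number of blocks $M\le N-b+1$, the subsamples are
\[
\mathcal S_{i,b}=\{(x_{i+j-1}-x_{i-1},\ \tilde u_{i+j-1}):1\le j\le b\},\qquad i=1,\dots,M.
\]
The following notation serves for either statistic, $\tau_N^{-1}T_N$ or $Z_N$. Let $F_{N,H}$ be its null distribution function and $F_0$ that of its limit. Let $\tilde Y_i$ be the statistic computed on $\mathcal S_{i,b}$ with $h_b$ and $\tau_b$, and let $Y_i$ be the same with $u$ in place of $\tilde u$. By stationarity the $Y_i$ have a common distribution function $G_N$. Define
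\[
\hat F_{M,b}(x)=\frac1M\sum_{i=1}^M\I\{\tilde Y_i\le x\},\qquad
\Delta=\max_{1\le t\le M}|\hat f(x_t)-f(x_t)|.
\]
As in the proofs of MKN, the bandwidth conditions and the limit law are applied to a block.

\begin{assumption}\label{as:b}
(a) $h_b\to0$, and $\tau_bb^{-\delta_0}\to\infty$ for some $\delta_0>0$. (b) $G_N\to F_0$ pointwise.
\end{assumption}

For $\ell\ge0$, let $\alpha_{\ell,b}$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by $(X(j),u_j)_{1\le j\le b}$ and $B$ determined by $(X(j),u_j)_{\ell<j\le\ell+b}$.

\begin{description}
\item[\normalfont\itshape (Subsampling Condition)] We have $b^{-1}+b/M\to0$ and $\sum_{\ell=0}^{M-1}\alpha_{\ell,b}=o(M)$.
\end{description}
The last requirement holds if $\max_{\varepsilon M\le\ell\le M}\alpha_{\ell,b}\to0$ for each $\varepsilon\in(0,1)$, which is the form used in the proofs of MKN.

\begin{remark}\label{rem:hyp}
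MKN print their conditions with a generic sample size $N$. We have written each at the size where their proofs apply it. Two points need care.

(i) Their proofs use the limit laws with true errors in place of residuals. Under LM the process does not depend on $N$, so Assumption~\ref{as:b} follows from those laws and their bandwidth conditions as soon as $b\to\infty$. Under SLM a block is tempered by $\lambda_N$ and not by $\lambda_b$, so the block-level conditions have to be assumed. Part~(b) excludes no case in which the conclusion holds, as the converse statements below show. It also cannot be omitted (Remark~\ref{rem:slm}).

(ii) Their mixing condition is phrased for a block size with $b^{-1}+b/N\to0$ and is invoked for the pair $(b,M)$. Suppose a fixed process satisfies it for every such block sequence, which is the form in which Bai and Taqqu (2017) verify conditions of this kind. Then it satisfies ours: along any subsequence on which $M$ increases strictly, regard $b$ as a function of $M$. If it is assumed only for the single pair $(b,N)$, it still implies ours when $\liminf M/N>0$, as for $M=N-b+1$. Neither their proof nor ours treats $M=o(N)$ with mixing assumed only at lags of order $N$.
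\end{remark}

\subsection{Subsampling approximation for the MHM statistic}

The following is Theorem~4.1 of MKN, with a converse added.

\begin{theorem}\label{thm:T}
For LM or SLM series, suppose Assumptions~\ref{as:x}, \ref{as:u} and \ref{as:b}, the limit law \eqref{limT} and the subsampling condition. If $\tau_b\Delta^2=o_p(1)$, then
\begin{equation}\label{goal}
\sup_{x\in\R}|\hat F_{M,b}(x)-F_{N,H}(x)|\xrightarrow{P}0,
\end{equation}
whether or not the hypothesis $f(x)=g(x,\theta)$ is true. Conversely, under the other conditions, \eqref{goal} implies Assumption~\ref{as:b}(b).
\end{theorem}

\subsection{Subsampling approximation for the SNU statistic}

The next result is Theorem~4.2 of MKN. The rate condition is theirs, since $b\tau_b=b^2h_b/d_b$.

\begin{theorem}\label{thm:Z}
Theorem~\ref{thm:T} holds for the SNU statistic, with \eqref{limZ} in place of \eqref{limT} and with the rate condition $b\tau_b\Delta^2=o_p(1)$.
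\end{theorem}

The original proof also uses joint convergence of the separately normalized numerator and denominator, which \eqref{limZ} does not provide. We need only a lower bound on the denominator, and obtain it by counting.

\section{Concluding Remarks}\label{concl}

In $L^1(dF_0)$, consistency of subsampling with residuals reduces to showing that the statistic of a single block changes little when errors are replaced by residuals. This reduction applies to any statistic with a continuous limit law. For the two statistics above, the change is controlled by the same second moment bound on the number of visits of the regressor to a window of width $h_b$. The limit laws and the mixing condition remain hypotheses, as they are in MKN.

\appendix
\numberwithin{equation}{section}
\section{Technical Lemmas and Proofs}\label{app}

We write $h=h_b$, $\tau=\tau_b$ and $\|F\|_1=\int|F|\,dF_0$.

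In the first lemma, the variance bound is the usual one in subsampling (Politis and Romano, 1994; Bai and Taqqu, 2017, Section~4). Inequality \eqref{KW} is the familiar comparison of the Kolmogorov and Wasserstein distances (see Ross, 2011), after the change of variable $v=F_0(x)$.

\begin{lemma}\label{lem:red}
Suppose that $F_0$ is continuous, $F_{N,H}\to F_0$ pointwise, the subsampling condition holds, and
\begin{equation}\label{close}
F_0(\tilde Y_i)-F_0(Y_i)\xrightarrow{P}0\qquad\text{uniformly in }i\le M-b+1.
\end{equation}
Then \eqref{goal} is equivalent to Assumption~\ref{as:b}(b). Here uniformity means that the probability of exceeding any fixed $\varepsilon>0$ in absolute value tends to zero uniformly in $i$.
\end{lemma}

\begin{proof}
Every distribution function $F$ satisfies
\begin{equation}\label{KW}
\tfrac12\|F-F_0\|_\infty^2\le\|F-F_0\|_1\le\|F-F_0\|_\infty .
\end{equation}
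Indeed, if $F(z)-F_0(z)=t>0$, then $F\ge F(z)$ to the right of $z$, so
$\|F-F_0\|_1\ge\int_{F_0(z)}^{F(z)}(F(z)-v)\,dv=t^2/2$. The case $t<0$ is symmetric.

Let $\bar F$ be the empirical distribution function of $Y_1,\dots,Y_M$. Then $\E\bar F(x)=G_N(x)$, and the covariance of $\I\{Y_i\le x\}$ and $\I\{Y_j\le x\}$ is at most $\alpha_{|i-j|,b}$. Also $\|\I\{y\le\cdot\}-\I\{y'\le\cdot\}\|_1=|F_0(y)-F_0(y')|$. The triangle inequality through $\bar F$ therefore gives
\[
\E\|\hat F_{M,b}-G_N\|_1\le\frac1M\sum_{i=1}^M\E|F_0(\tilde Y_i)-F_0(Y_i)|+\Big(\frac2M\sum_{\ell=0}^{M-1}\alpha_{\ell,b}\Big)^{1/2}.
\]
The right side tends to zero, since the blocks not covered by \eqref{close} contribute at most $b/M$. Thus $\|\hat F_{M,b}-F_0\|_1\xrightarrow{P}0$ if and only if $\|G_N-F_0\|_1\to0$. By \eqref{KW} and dominated convergence, pointwise, $\|\cdot\|_1$ and uniform convergence to $F_0$ are equivalent, and the lemma follows.
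\end{proof}

The second lemma is the bound that MKN import. Its density estimate adapts an argument of Ball and Nazarov, as presented by Rudelson and Vershynin (2015, Theorem~4.1). Conditioning on the past is the standard way to treat such sums; see Wang and Phillips (2016) and Duffy (2016).

We use three textbook facts about a positive function $r$ that is regularly varying with index $\beta$ (Bingham, Goldie and Teugels, 1987, Chapter~1). First, $r(t)=t^{\beta+o(1)}$. Second, $r(nt)\le Cn^{\beta+1}r(t)$ for $n\ge1$ and large $t$ (Potter). Third, $\sum_{1\le k\le t}r(k)\sim t\,r(t)/(\beta+1)$ if $\beta>-1$ (Karamata).

\begin{lemma}\label{lem:mom}
Under Assumptions~\ref{as:x} and \ref{as:b}(a), we have $\max_{j\le b}d_j\le Cd_b$ and, for each bounded integrable $J\ge0$,
\[
\sup_{x\in\R}\ \E\Big\{\sum_{j=1}^bJ\Big(\frac{x_j-x}{h}\Big)\Big\}^2\le C\tau^2 .
\]
\end{lemma}

\begin{proof}
\emph{Densities.} We have $|\varphi(t)|\le e^{-t^2/4}$ in a neighborhood of zero. Outside it $|\varphi|\le q$ for some $q<1$, because $\xi_0$ has a density. Hence
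$\int|\varphi|^p\le Cp^{-1/2}+q^{p-1}\int|\varphi|\le Cp^{-1/2}$ for all $p\ge1$. For finitely many nonzero $w_s$ with $\sum w_s^2=1$, the weighted arithmetic--geometric mean inequality gives
\[
\int\prod_s|\varphi(w_st)|\,dt\le\sum_sw_s^2\int|\varphi(w_st)|^{1/w_s^2}\,dt\le C .
\]
By Fourier inversion, $\sum w_s\xi_s$ has a density bounded by $C$, whatever the weights.

\emph{Conditioning.} Put $a_s=\sum_{l=0}^se^{-\lambda l}\phi_l$, $\sigma_k^2=\sum_{s=0}^{k-1}a_s^2$ and $J_j=J((x_j-x)/h)$. For $0\le i<j$, the variable $x_j$ is $\sum_{s=0}^{j-i-1}a_s\xi_{j-s}$ plus a function of $(\xi_t)_{t\le i}$. It follows that $d_j\ge\sigma_j$ and $\E(J_j\mid\xi_t,\,t\le i)\le Ch/\sigma_{j-i}$. Therefore
\[
\E\Big(\sum_{j=1}^bJ_j\Big)^2\le2\sum_{i=1}^b\E\Big(J_i\sum_{j=i}^bJ_j\Big)\le CQ(1+Q),\qquad Q=h\sum_{k=1}^b\frac1{\sigma_k}.
\]
As $\tau\to\infty$, the moment bound will follow from $Q\le C\tau$.

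\emph{Variances.} Let $m=b\wedge\lambda^{-1}$, with $m=b$ under LM, so that $m\to\infty$. The function $R(t)=\sum_{0\le l\le t}|\phi_l|$ is nondecreasing and regularly varying with index $d$. Only finitely many $\phi_l$ are negative, so $a_s\ge e^{-1}R(s\wedge m)-C$. Summing squares over $k/2\le s<k$, and using $\sigma_k\ge|\phi_0|$ for bounded $k$, we get
\begin{equation}\label{low}
\sigma_k\ge c\sqrt k\,R(k\wedge m),\qquad 1\le k\le b.
\end{equation}
The matching upper bound is
\begin{equation}\label{up}
\max_{j\le b}d_j\le C\sqrt b\,R(m).
\end{equation}
If $m=\lambda^{-1}$, this follows from Minkowski's inequality and Potter's bound, since
\[
d_j\le\sqrt j\sum_{l\ge0}e^{-\lambda l}|\phi_l|\le\sqrt b\sum_{n\ge1}e^{1-n}R(nm).
\]
If $m=b$, then \eqref{low} gives $\tau\le C\sqrt b/R(b)$, so Assumption~\ref{as:b}(a) forces $d<1/2$. Replacing $e^{-\lambda l}\phi_l$ by $|\phi_l|$, and then $j$ by $b$, can only increase $d_j$. Formula \eqref{var} then gives \eqref{up}.

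Since $d_b\ge\sigma_b$, the bounds \eqref{low} and \eqref{up} give $\max_{j\le b}d_j\le Cd_b$. They also give
\[
Q\le Ch\Big(\sum_{1\le k\le m}\frac1{\sqrt k\,R(k)}+\frac{\sqrt b}{R(m)}\Big)\le Ch\Big(b^{\delta_0}+\frac b{d_b}\Big)\le C\tau ,
\]
because the sum is $O(\sqrt m/R(m))$ if $d<1/2$ and $O(m^{\delta_0})$ if $d\ge1/2$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:T}.}
Let $\|\cdot\|_\pi$ be the norm of $L^2(\pi(x)\,dx)$, and put $\kappa_{ij}(x)=K((x_{i+j-1}-x_{i-1}-x)/h)\ge0$. Then $Y_i^{1/2}=\tau^{-1/2}\|\sum_{j=1}^b\kappa_{ij}u_{i+j-1}\|_\pi$, and likewise for $\tilde Y_i$. For $i\le M-b+1$, each residual in block $i$ is within $\Delta$ of its error. By the triangle inequality,
\[
|\tilde Y_i^{1/2}-Y_i^{1/2}|\le\big(\tau^{1/2}\Delta\big)\cdot\Big\|\tau^{-1}\sum_{j=1}^b\kappa_{ij}\Big\|_\pi .
\]
The first factor is $o_p(1)$. The second has mean square at most $C\int\pi$ for every $i$, by stationarity and Lemma~\ref{lem:mom}. Since $y\mapsto F_0(y^2)$ is uniformly continuous, \eqref{close} holds and Lemma~\ref{lem:red} applies. The true $f$ entered only through $\Delta$, so it need not satisfy the null hypothesis. \hfill$\square$

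\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:Z}.}
We verify \eqref{close}, writing the argument for $i=1$. Apart from $\Delta$, the bounding variables have laws that do not depend on $i$, so the estimates are uniform in $i\le M-b+1$.

Let $K_{jk}=K((x_j-x_k)/h)$, with indices in $\{1,\dots,b\}$. Let $S,V$ be the sum and the Euclidean norm of the array $(u_ju_kK_{jk})_{j\ne k}$, and define $\tilde S,\tilde V$ from the residuals. Both $|\tilde S-S|$ and $|\tilde V-V|$ are at most
$D=\sum_{j\ne k}|\tilde u_j\tilde u_k-u_ju_k|K_{jk}$. When $D<V$, it follows that
\[
|\tilde Y_1-Y_1|\le(1+|Y_1|)\frac{D}{V-D}.
\]
As $F_0$ is continuous with limits at $\pm\infty$, we have $\sup_y|F_0(y+t(1+|y|))-F_0(y)|\to0$ as $t\to0$. So it suffices to show that $D/V\xrightarrow{P}0$.

\emph{Upper bound on $D$.} Put $A_k=\sum_jK_{jk}$ and $J(t)=K(t/2)$. Rearrange any triple $(j,k,l)$ as $(p,q,r)$ with $p$ smallest. Both $(x_q-x_p)^2$ and $(x_r-x_p)^2$ are at most $2(x_j-x_k)^2+2(x_l-x_k)^2$. Since $K$ is Gaussian, $K_{jk}K_{lk}\le J((x_q-x_p)/h)\,J((x_r-x_p)/h)$. By stationarity and Lemma~\ref{lem:mom},
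\[
\E\sum_kA_k^2\le3\sum_p\E\Big\{\sum_{q\ge p}J\Big(\frac{x_q-x_p}h\Big)\Big\}^2\le Cb\tau^2 .
\]
With probability tending to one $\Delta\le1$, and then the Cauchy--Schwarz inequality gives
\[
D\le2\Delta\sum_k(1+|u_k|)A_k=\Delta\,O_p(b\tau)=o_p(\sqrt{b\tau}).
\]

\emph{Lower bound on $V$.} Choose $a>0$ with $p_0=P(|u_0|>a)>0$, and fix $\Lambda\ge1$. Call $j\le b$ good if $|u_j|>a$ and $|x_j|\le\Lambda d_b$. By the ergodic theorem, the proportion of indices with $|u_j|>a$ tends to $p_0$. By Chebyshev's inequality and Lemma~\ref{lem:mom}, the expected proportion with $|x_j|>\Lambda d_b$ is at most $C/\Lambda^2$. Hence, with probability at least $1-C/\Lambda^2-o(1)$, the number $n$ of good indices is at least $p_0b/2$.

Cover $[-\Lambda d_b,\Lambda d_b]$ by at most $3\Lambda d_b/h$ disjoint intervals of length $h$. By the Cauchy--Schwarz inequality, on the event above the number of ordered pairs of distinct good indices whose regressors share an interval is at least
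\[
\frac{n^2h}{3\Lambda d_b}-n\ \ge\ b\Big(\frac{p_0^2\tau}{12\Lambda}-1\Big).
\]
Each such pair contributes at least $a^4K(1)^2$ to $V^2$. Since $\tau\to\infty$ and $\Lambda$ is arbitrary, $b\tau/V^2=O_p(1)$. Thus $D/V\xrightarrow{P}0$. \hfill$\square$

\bigskip
The two remaining remarks concern the hypotheses.

\begin{remark}\label{rem:cont}
The limit in \eqref{limT} has no atoms. Let $B$ be the fractional Brownian motion and $\nu$ its index, so that $L(t)$ has the law of $t^{1-\nu}L(1)$. The local time is constant on each of the countably many excursion intervals of $B$, and these cover almost every $t$. So for $y>0$ the set $\{t:L(t)=yt^{1-\nu}\}$ is null, and Fubini's theorem gives $P(L(1)=y)=0$.

The events $\{L(t)=0\}$ are nested and equally likely, so each agrees almost surely with the scale-invariant event $\{L\equiv0\}$. The stationary Gaussian process $e^{-\nu s}B(e^s)$ is ergodic because its covariance tends to zero. This event therefore has probability $0$ or $1$, and $\E L(1)=K(0)/(1-\nu)>0$ rules out $1$.
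\end{remark}

\begin{remark}\label{rem:slm}
Under SLM, \eqref{limT} does not imply Assumption~\ref{as:b}(b). Take $d<1/2$ and block bandwidths for which the LM limit law holds. For fixed $b$, the vector $(x_j)_{j\le b}$ converges in $L^2$ to its LM version as $\lambda_N\to0$, so $Y_1$ converges in law to its LM version. If $b\to\infty$ slowly enough, $G_N$ therefore tends to the LM limit. By the formula for $\E L(1)$ above, this differs from the SLM limit.
\end{remark}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Bai, S. and Taqqu, M. S. (2017) On the validity of resampling methods under long memory. \emph{The Annals of Statistics} 45, 2365--2399.
\item Betken, A. and Wendler, M. (2018) Subsampling for general statistics under long range dependence with application to change point analysis. \emph{Statistica Sinica} 28, 1199--1224.
\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987) \emph{Regular Variation}. Cambridge University Press.
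\item Duffy, J. A. (2016) A uniform law for convergence to the local times of linear fractional stable motions. \emph{The Annals of Applied Probability} 26, 45--72.
\item Hall, P., Jing, B.-Y. and Lahiri, S. N. (1998) On the sampling window method for long-range dependent data. \emph{Statistica Sinica} 8, 1189--1204.
\item H\"ardle, W. and Mammen, E. (1993) Comparing nonparametric versus parametric regression fits. \emph{The Annals of Statistics} 21, 1926--1947.
\item Mosaferi, S. and Kaiser, M. S. (2022) Nonparametric cointegrating regression functions with endogeneity and semi-long memory. arXiv:2111.00972.
\item Mosaferi, S., Kaiser, M. S. and Nordman, D. J. (2023) Properties of test statistics for nonparametric cointegrating regression functions based on subsamples. arXiv:2312.16162.
\item Politis, D. N. and Romano, J. P. (1994) Large sample confidence regions based on subsamples under minimal assumptions. \emph{The Annals of Statistics} 22, 2031--2050.
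\item Ross, N. (2011) Fundamentals of Stein's method. \emph{Probability Surveys} 8, 210--293.
\item Rudelson, M. and Vershynin, R. (2015) Small ball probabilities for linear images of high-dimensional distributions. \emph{International Mathematics Research Notices} 2015, 9594--9617.
\item Wang, Q. and Phillips, P. C. B. (2012) A specification test for nonlinear nonstationary models. \emph{The Annals of Statistics} 40, 727--758.
\item Wang, Q. and Phillips, P. C. B. (2016) Nonparametric cointegrating regression with endogeneity and long memory. \emph{Econometric Theory} 32, 359--401.
\end{list}

\end{document}
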